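# ADMM with Scheduled Parameters: a Tight $\Omega(1/\sqrt K)$ Nonergodic Lower Bound for General Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lin obtained an $O(1/K)$ nonergodic rate for the Alternating Direction Method of Multipliers (ADMM) by combining Nesterov's extrapolation with an increasing penalty. We determine what varying the parameters can achieve without extrapolation.

For every $K$ and every prescribed sequence of positive penalties and nonnegative multiplier stepsizes, we construct a linear program on which the $K$-th iterate of ADMM has objective error $\Omega(1/\sqrt K)$. The constant is independent of the sequence, and over-relaxation is allowed in a range containing the usual choices. Thus no such schedule improves the worst-case order attained by a constant penalty.

The bound extends to two kinds of deterministic adaptive rules. The first kind is continuous, with parameters in a compact range. The second depends arbitrarily on the history, but keeps the penalty ratios and multiplier step factors bounded above and away from zero over roughly the last $\sqrt K$ iterations.

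The constraint error behaves differently. A quadratically growing penalty alone reduces it at the rate $O(1/K)$ on every convex problem with a KKT point and solvable subproblems.

## 1 Introduction

This paper studies the two-block problem

$$\min_{x_1,x_2}\ F(x)=F_1(x_1)+F_2(x_2),\qquad s.t.\quad Ax=A_1x_1+A_2x_2=b,\tag{1}$$

where $F_1$ and $F_2$ are closed, proper and convex. We assume that a KKT point $(x^*,\lambda^*)$ exists and that the subproblems below have solutions. With a penalty $\rho_k$, a multiplier step factor $\tau_k$ and a relaxation factor $\alpha_k$, iteration $k\ge1$ of ADMM [2, 3] is

$$\begin{aligned}
x_1^k&\in\arg\min_{x_1}\ F_1(x_1)+\langle\lambda^{k-1},A_1x_1\rangle+\tfrac{\rho_k}2\|A_1x_1+A_2x_2^{k-1}-b\|^2,\\
y^k&=\alpha_kA_1x_1^k+(1-\alpha_k)(b-A_2x_2^{k-1}),\\
x_2^k&\in\arg\min_{x_2}\ F_2(x_2)+\langle\lambda^{k-1},A_2x_2\rangle+\tfrac{\rho_k}2\|y^k+A_2x_2-b\|^2,\\
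\lambda^k&=\lambda^{k-1}+\tau_k\rho_k(y^k+A_2x_2^k-b).
\end{aligned}\tag{2}$$

The traditional method has $\tau_k=\alpha_k=1$.

**Definition 1.** A *schedule* is a sequence of triples $(\rho_k,\tau_k,\alpha_k)$ with

$$\rho_k>0,\qquad \tau_k\ge0,\qquad 1\le\alpha_k\le2,\qquad(\alpha_k-1)\tau_k\le1.\tag{3}$$

An *$(R,\Lambda)$-instance* is a problem (1), together with a starting point $(x_2^0,\lambda^0)$, for which some KKT point satisfies $\|A_2(x_2^0-x_2^*)\|\le R$ and $\|\lambda^0\|+\|\lambda^*\|\le\Lambda$.

Condition (3) allows arbitrary positive penalties. It allows every $\tau_k\ge0$ when $\alpha_k=1$, and every $\alpha_k\in[1,2]$ when $\tau_k=1$.

With a constant penalty, the average of the iterates of the traditional ADMM has error $O(1/K)$ [4]. The last iterate, which retains the sparseness or low-rankness produced by the subproblems, has only an $O(1/\sqrt K)$ uniform guarantee [5, 6]. Li and Lin [1] removed this discrepancy by modifying the method of [7]. Their algorithm, ALADMM-NE, extrapolates the primal variables and increases the penalty. Its last iterate has objective and constraint errors $O(1/K)$. Later methods with nonergodic $O(1/K)$ guarantees also add momentum or a correction term [8, 9, 10].

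Practitioners often leave the iteration unchanged and vary the penalty instead. Common choices are geometric growth [11], residual balancing [12] and spectral estimates [13]. There are reasons to hope that this suffices. A stepsize schedule makes the last iterate of the subgradient method optimal [14], and a stepsize schedule improves the rate of gradient descent [15].

Li and Lin [1, Section 4] argued that extrapolation is essential for ADMM, and that a large penalty does not even help the constraint. Their argument treats a constant penalty. They also noted the difficulty of bounding the objective error of (1) from below.

The other lower bounds that we know do not decide the question. Davis and Yin [6] use a constant penalty. Golowich et al. [16] treat stationary methods for smooth saddle-point problems. Chen et al. [17] recently ruled out a uniform $O(1/K)$ bound on the KKT residual of ADMM, but a large residual does not imply a large objective error. Indeed, Liu and Hu [18] prove an $O(1/K)$ last-iterate objective bound for Douglas–Rachford splitting with one smooth term and a suitable stepsize.

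### 1.1 Contributions

We prove that

$$\inf_{\text{schedules}}\ \sup_{(R,\Lambda)\text{-instances}}|F(x^K)-F(x^*)|=\Theta\!\left(\frac{R\Lambda}{\sqrt K}\right).\tag{4}$$

The upper bound is known, and the lower bound is Theorem 1. The hard problems are linear programs of dimension $O(K)$, on which ALADMM-NE has error $O(R\Lambda/K)$. So scheduled ADMM needs order $\epsilon^{-2}$ iterations to guarantee accuracy $\epsilon$ at its last iterate, whereas order $\epsilon^{-1}$ suffices with extrapolation. The proof also applies to the linearized augmented Lagrangian method (Corollary 2).

We extend the lower bound to two classes of adaptive rules. Theorem 2 covers continuous rules with a compact range, even if they know the whole problem. Theorem 3 covers deterministic history-based rules whose parameters vary boundedly near the end of the run.

We also show that the conclusion of [1] about the constraint does not extend to varying penalties. With $\rho_k=\beta k(k+1)$, the traditional ADMM satisfies $\|Ax^k-b\|=O(1/k)$ (Theorem 4).

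| Method | Objective error at $x^K$ | Constraint error at $x^K$ |
|---|---|---|
| ADMM, constant penalty [1, 6] | $O(1/\sqrt K)$ | $\Theta(1/\sqrt K)$ |
| ADMM, best schedule for each error | $\Theta(1/\sqrt K)$ (Theorem 1) | $O(1/K)$ (Theorem 4) |
| ALADMM-NE [1] | $O(1/K)$ | $O(1/K)$ |

*Table 1: Worst-case nonergodic rates for problem (1).*

## 2 Review of the Tightness Example in [1]

The example in [1] comes from [6, 19]. On it, ADMM behaves as if $F_1$ and $F_2$ were the indicator functions of two subspaces meeting at small angles. With a constant penalty, a component with angle $\vartheta$ is rotated by $\vartheta$ and contracted by $\cos\vartheta$ in each iteration. An angle of order $1/\sqrt K$ therefore leaves a constraint error of order $1/\sqrt K$, whatever the size of the penalty.

Two indicator functions cannot give such a bound for all schedules. Their objective error is zero at every iterate, and Theorem 4 makes their constraint error $O(1/K)$.

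We therefore add a nonnegative convex function that vanishes on the early iterates and is positive at the last one. This requires the last iterate to lie well outside the convex hull of the early ones. Upper bounds for last iterates are often proved by comparison with points of such a hull [14, 18]. Our main task is to show that no schedule can bring the last iterate close to it.

## 3 The $\Omega(1/\sqrt K)$ Nonergodic Lower Bound

Section 3.1 reduces ADMM to a two-term recursion. Section 3.2 describes the hard problem, and Section 3.3 analyzes it.

All our ADMM examples have the constraint $x_1-x_2=0$. Replacing $F_i(x)$ by $aa'F_i(x/a)$ and $\rho_k$ by $a'\rho_k/a$ multiplies the primal iterates by $a$ and the multipliers by $a'$, provided the starting point is scaled in the same way. Hence it suffices to treat $R=2$ and $\Lambda=1$.

### 3.1 An Equivalent Recursion

Let $S$ be an $n\times n$ diagonal matrix with entries in $[-\frac12,\frac12]$, and let $\hat S=(I-S^2)^{1/2}$. In $\mathbb R^{2n}$ consider the subspaces

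$$U=\{(\hat Su,Su):u\in\mathbb R^n\},\qquad V=\mathbb R^n\times\{0\}.$$

Given a convex $\varphi:\mathbb R^n\to[0,\infty)$ with $\varphi(0)=0$, define

$$F_1(\hat Su,Su)=\varphi(u),\qquad F_1=+\infty\ \text{outside }U,\qquad F_2=I_V,\tag{5}$$

where $I_V$ is the indicator function of $V$. The origin with $\lambda^*=0$ is a KKT point, and the optimal value is zero. We start from $x_2^0=(\hat S^{-1}u^0,0)$ and $\lambda^0=(0,\mu^0)$. If $\|u^0\|=\|\mu^0\|=1$, this is a $(2,1)$-instance.

Put $\sigma_k=\alpha_k\tau_k\rho_k$, $h_1=1/\rho_1$ and $d_1=0$. For $k\ge2$, put

$$h_k=\frac1{\rho_k}+\frac{\alpha_{k-1}-1}{\rho_{k-1}},\qquad d_k=\alpha_{k-1}\bigl(1-(\alpha_{k-1}-1)\tau_{k-1}\bigr).$$

Condition (3) gives

$$h_k>0,\qquad\sigma_k\ge0,\qquad0\le d_k\le2.\tag{6}$$

**Proposition 1.** *On problem (5), the iterates have the form $x_1^k=(\hat Su^k,Su^k)$ and $\lambda^k=(0,\mu^k)$, where*

$$u^k=(I-d_kS^2)u^{k-1}-h_kS\mu^{k-1}-f^k,\qquad\mu^k=\mu^{k-1}+\sigma_kSu^k.\tag{7}$$

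*Here $f^1=g^1/\rho_1$ and $f^k=g^k/\rho_k+(\alpha_{k-1}-1)g^{k-1}/\rho_{k-1}$ for $k\ge2$, with $g^k\in\partial\varphi(u^k)$.*

**Proof.** Write $x_2^k=(z^k,0)$, and assume inductively that $\lambda^{k-1}=(0,\mu^{k-1})$. The optimality conditions in (2) give

$$u^k=\hat Sz^{k-1}-\frac{S\mu^{k-1}+g^k}{\rho_k},\qquad z^k=\alpha_k\hat Su^k+(1-\alpha_k)z^{k-1}.\tag{8}$$

Thus $y^k-x_2^k=(0,\alpha_kSu^k)$, which proves the statements about $\lambda^k$ and $\mu^k$. Since $\hat Sz^0=u^0$, (8) also proves the formula for $u^1$.

Substituting $\mu^{k-1}=\mu^k-\sigma_kSu^k$ into the first equation of (8) gives

$$\hat Sz^{k-1}=(I-\alpha_k\tau_kS^2)u^k+(S\mu^k+g^k)/\rho_k.$$

The second equation then yields

$$\hat Sz^k=(I-d_{k+1}S^2)u^k-(\alpha_k-1)(S\mu^k+g^k)/\rho_k.$$

Inserting this into the first equation at index $k+1$ gives (7). ∎

### 3.2 The Hard Problem

Fix a real number $N\ge K$. Let $\mathsf P$ be the probability measure on $[-\frac12,\frac12]$ with density proportional to $e^{-Ns^2}$. Its normalizing constant is at most $\sqrt{\pi/N}\le2/\sqrt N$.

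Apply Carathéodory's theorem to the compact curve $s\mapsto e^{-3Ns^2}(1,s,\dots,s^{4K})$. It gives nodes $s_1,\dots,s_{4K+2}\in[-\frac12,\frac12]$ and weights $w_j\ge0$ with sum one such that

$$\sum_jw_je^{-3Ns_j^2}q(s_j)=\int e^{-3Ns^2}q(s)\,d\mathsf P(s)\qquad\text{whenever }\deg q\le4K.\tag{9}$$

Let $n=8K+4$, and let each $s_j$ occur twice on the diagonal of $S$. On the two corresponding coordinates, set $u^0=(\sqrt{w_j},0)$ and $\mu^0=(0,\sqrt{w_j})$. Then $\|u^0\|=\|\mu^0\|=1$. Finally, put $W=\exp(-\frac32NS^2)$. These data depend only on $K$ and $N$.

We call (5) with $\varphi=0$ the *base problem* and denote its iterates by $\bar u^k$. For a given schedule, define

$$T_j=\sum_{j\le i<l\le K}\sigma_ih_l,\qquad1\le j\le K.$$

This sequence is nonincreasing, and $T_K=0$. The next proposition is the core of the paper.

**Proposition 2.** *Let $1\le m\le K$ and $0<\theta\le1$. Assume that $T_m\le N$, and that either $m=1$ or $T_{m-1}\ge\theta N$. Put*

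$$H=\sum_{k=m}^Kh_k,\qquad\mathcal C=\operatorname{conv}\{0,W\bar u^1,\dots,W\bar u^{m-1}\}.$$

*(a) With $c_1=10^{-17}$,*

$$\operatorname{dist}(W\bar u^K,\mathcal C)^2\ge c_1\theta^3H/\sqrt N.$$

*(b) Let $\varphi(u)=M\psi(Wu)$, where $M>0$ and $\psi$ is convex, nonnegative, 1-Lipschitz and zero on $\mathcal C$. Then the first $m-1$ iterations on (5) coincide with those on the base problem, and $\|W(u^K-\bar u^K)\|\le MH$.*

Taking $M$ of order $\operatorname{dist}(W\bar u^K,\mathcal C)/H$ will produce an objective error of order $\operatorname{dist}(W\bar u^K,\mathcal C)^2/H$. The schedule-dependent quantity $H$ then cancels.

### 3.3 The Lower Bound Analysis

We need three lemmas for Proposition 2. Define polynomials in a complex variable $\kappa$ by $X_0=Y_0=1$ and

$$X_k=(1+d_k\kappa^2)X_{k-1}+h_k\kappa Y_{k-1},\qquad Y_k=Y_{k-1}+\sigma_k\kappa X_k.\tag{10}$$

Their coefficients are nonnegative, and $\deg X_k\le2K$. For any solution of (10) at $\kappa=\mathrm is$ with $s$ real, the pair $(\operatorname{Re}X_k,\operatorname{Im}Y_k)$ solves the scalar version of (7) with $f^k=0$. Apply this to $(X_k,Y_k)$ and to $(\mathrm iX_k,\mathrm iY_k)$. The two coordinates of $\bar u^k$ at the node $s_j$ are then

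$$\sqrt{w_j}\,\bigl(\operatorname{Re}X_k(\mathrm is_j),\,-\operatorname{Im}X_k(\mathrm is_j)\bigr).\tag{11}$$

Let $P_k,Q_k$ be the polynomials obtained from (10) when all $d_k$ are replaced by zero. They describe a ladder of inductors and capacitors terminated by a resistor. Part (a) of the first lemma is the classical power balance of such a network, and the sector invariance used in part (b) is classical as well [20].

Let $\Sigma=\{\kappa:|\operatorname{Im}\kappa|\le\operatorname{Re}\kappa\}$.

**Lemma 1.** *For $1\le k\le K$:*

*(a) if $\operatorname{Re}\kappa\ge0$, then $\operatorname{Re}(P_k\overline{Q_{k-1}})\ge1$;*

*(b) if $\kappa\in\Sigma$, then $|X_k|\le e^{2K|\kappa|^2}|P_K|$.*

**Proof.** Part (a) follows from $P_0\overline{Q_0}=1$ and

$$P_k\overline{Q_{k-1}}=P_{k-1}\overline{Q_{k-1}}+h_k\kappa|Q_{k-1}|^2,\qquad P_k\overline{Q_k}=P_k\overline{Q_{k-1}}+\sigma_k\bar\kappa|P_k|^2.$$

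For (b), let $\mathcal S=\{y\in\mathbb C^2:y_1\overline{y_2}\in\Sigma\}$ and

$$B_k=\begin{pmatrix}1&h_k\kappa\\0&1\end{pmatrix},\qquad C_k=\begin{pmatrix}1&0\\\sigma_k\kappa&1\end{pmatrix},\qquad\Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The set $\Sigma$ is a convex cone containing $\kappa$ and $\bar\kappa$. By the calculation used for (a), these matrices and their transposes map $\mathcal S$ into itself.

If $y,y'\in\mathcal S$, then $(y_1y_1')\overline{(y_2y_2')}$ is a product of two elements of $\Sigma$. Its real part is therefore nonnegative, and

$$|y^T\Pi y'|=|y_1y_1'|\le|y_1y_1'+y_2y_2'|=|y^Ty'|.\tag{12}$$

One step of (10) is multiplication by $C_kB_k(I+d_k\kappa^2\Pi)$. Expanding the product of these matrices gives

$$X_k=\sum_{J\subseteq\{1,\dots,k\}}t_J\prod_{j\in J}d_j\kappa^2,$$

where $t_J$ is obtained from $(1,0)C_kB_k\cdots C_1B_1(1,1)^T$ by inserting $\Pi$ to the right of each $B_j$ with $j\in J$.

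The row to the left and the column to the right of any inserted $\Pi$ belong to $\mathcal S$. By (12), deleting that $\Pi$ does not decrease the modulus. Thus $|t_J|\le|t_\emptyset|=|P_k|$, and $|X_k|\le(1+2|\kappa|^2)^k|P_k|$.

Finally, (12) with $y=(1,h_k\kappa)$ and $y'=(P_{k-1},Q_{k-1})$ shows that $|P_{k-1}|\le|P_k|$. ∎

Let $G_j(\kappa)$ be the value of $X_K$ when (10) is started instead from $X_j=1$ and $Y_{j-1}=0$. It is the effect on the last iterate of a unit perturbation at step $j$.

**Lemma 2.** *Under the assumptions of Proposition 2, for all complex $\kappa$ and $m\le j\le K$,*

$$|G_j|\le e^{3N|\kappa|^2},\qquad|P_K|\le e^{N|\kappa|^2}\bigl(|P_m|+H|\kappa||Q_{m-1}|\bigr).\tag{13}$$

*For real $\kappa\ge0$,*

$$X_K\ge P_K\ge\max\{P_m,\ \kappa HQ_{m-1}\},\qquad X_K\ge(1+\theta N\kappa^2)X_k\quad(1\le k<m).\tag{14}$$

**Proof.** For real $\kappa\ge0$, every solution of (10) with nonnegative initial values is nondecreasing. The solution defining $G_j$ therefore satisfies $Y_{l-1}\le\kappa X_{l-1}\sum_{i=j}^{l-1}\sigma_i$ for $l>j$. Hence

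$$G_j(\kappa)\le\prod_{l=j+1}^K\Bigl(1+\kappa^2d_l+\kappa^2h_l\sum_{i=j}^{l-1}\sigma_i\Bigr)\le e^{(2K+T_j)\kappa^2}.$$

The coefficients of $G_j$ are nonnegative, so $|G_j(\kappa)|\le G_j(|\kappa|)$ for complex $\kappa$. This proves the first bound in (13).

The corresponding polynomial $G_j^0$, with all $d_l=0$, satisfies $|G_j^0|\le e^{N|\kappa|^2}$ by the same argument. Treating the contribution of $Q_{m-1}$ as a perturbation at each step after $m$, we obtain

$$P_K=G_m^0P_m+\kappa Q_{m-1}\sum_{j=m+1}^Kh_jG_j^0.$$

This proves the second bound.

The first statement in (14) follows from monotonicity and $P_K=P_{m-1}+\kappa\sum_{l\ge m}h_lQ_{l-1}$. If $m\ge2$, then $Y_{l-1}\ge\kappa X_{m-1}\sum_{i=m-1}^{l-1}\sigma_i$ for $l\ge m$. Consequently,

$$X_K\ge X_{m-1}+\kappa\sum_{l\ge m}h_lY_{l-1}\ge(1+\kappa^2T_{m-1})X_{m-1},$$

which gives the second statement. ∎

By (14), the last polynomial is separated from the early ones at positive real $\kappa$. The iterates, however, correspond to imaginary $\kappa$. The next lemma transfers information between the two axes.

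**Lemma 3.** *Let $\Psi$ be analytic for $\operatorname{Re}\xi>0$, and continuous and of polynomial growth for $\operatorname{Re}\xi\ge0$. Suppose that $0<\eta\le2$ and*

$$|\Psi(\xi)|\le2e^{|\xi|^2/25}\quad(\xi\in\Sigma),\qquad|\Psi(\mathrm it)|\le\eta e^{t^2/25}\quad(t\in\mathbb R).$$

*Then $|\Psi(1)|\le2e(\eta/2)^{2/3}$.*

**Proof.** In the wedge $\pi/4\le\arg\xi\le\pi/2$ we have

$$-\sqrt2|\xi|^2\le\operatorname{Re}\bigl((1+\mathrm i)\xi^2\bigr)\le-|\xi|^2.$$

Thus $\Psi(\xi)e^{(1+\mathrm i)\xi^2/25}$ tends to zero at infinity in the wedge and has modulus at most 2 on its boundary. By the maximum principle, $|\Psi(\xi)|\le2e^{\sqrt2|\xi|^2/25}$ in the wedge. The reflected wedge is handled with $1-\mathrm i$.

It follows that $|\Psi|\le2e$ on the half-disc $\{\operatorname{Re}\xi\ge0,\ |\xi|\le4\}$. On its diameter, $|\Psi|\le\eta e$. The two-constants theorem [21, Section 4.3] gives

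$$|\Psi(1)|\le(\eta e)^\omega(2e)^{1-\omega},$$

where $\omega$ is the harmonic measure of the diameter at the point 1. Since $\omega=1-\frac4\pi\arctan\frac14>\frac23$, the claim follows. ∎

**Proof of Proposition 2.** (a) Take $\nu_1,\dots,\nu_{m-1}\ge0$ with sum at most one, and let

$$D=X_K-\sum_{k=1}^{m-1}\nu_kX_k.$$

By (9) and (11),

$$\Bigl\|W\Bigl(\bar u^K-\sum_{k=1}^{m-1}\nu_k\bar u^k\Bigr)\Bigr\|^2\ge\delta^2,\qquad\text{where}\quad\delta^2=\frac{\sqrt N}2\int_{-1/2}^{1/2}e^{-4Ns^2}|D(\mathrm is)|^2ds.\tag{15}$$

By (14), $D$ is not the zero polynomial, so $\delta>0$. We bound $\delta$ from below independently of $\nu$.

Set

$$\kappa_0=\frac1{20\sqrt N},\qquad\gamma=\kappa_0H,\qquad E=P_m+\gamma Q_{m-1}.$$

Expanding $|E|^2$ and using Lemma 1(a) gives

$$|E|\ge\max\{|P_m|,\ \gamma|Q_{m-1}|,\ 2\sqrt\gamma\}\qquad(\operatorname{Re}\kappa\ge0).\tag{16}$$

Therefore

$$\Psi(\xi)=\frac1{(1+\xi)^2}\int_0^\xi\frac{D(\kappa_0\zeta)}{E(\kappa_0\zeta)}\,d\zeta$$

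has the analyticity, continuity and growth required in Lemma 3. We estimate it in three places.

*In the sector.* For $\zeta\in\Sigma$, Lemma 1(b), (13) and (16) give

$$\left|\frac{D(\kappa_0\zeta)}{E(\kappa_0\zeta)}\right|\le2(1+|\zeta|)e^{3|\zeta|^2/400}.$$

Integrate along the ray and use $(1+|\xi|)^2\le2|1+\xi|^2$. We obtain $|\Psi(\xi)|\le2e^{|\xi|^2/25}$ on $\Sigma$.

*On the imaginary axis.* Let $t\ge0$ and $s=\kappa_0t$. Negative $t$ follows by conjugation. If $s\le\frac12$, the Cauchy–Schwarz inequality and (15) give

$$\int_0^t|D(\mathrm i\kappa_0r)|\,dr\le\sqrt{40t}\,\delta e^{2Ns^2}.$$

For $s>\frac12$, we use two standard facts about a complex polynomial $q$ of degree at most $2K$ on $\mathcal I=[-\frac12,\frac12]$. Expansion in Legendre polynomials gives $\max_{\mathcal I}|q|\le(2K+1)\|q\|_{L^2(\mathcal I)}$. Bernstein's growth bound gives $\max_{[-s,s]}|q|\le(4s)^{2K}\max_{\mathcal I}|q|$.

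Since $N\ge K\ge1$, these facts and (15) yield

$$\max_{|s'|\le s}|D(\mathrm is')|\le\sqrt2(2K+1)e^{N/2}(16s^2)^K\delta\le e^{2N+6Ns^2}\delta\le e^{14Ns^2}\delta.$$

In both cases the integral is at most $7(1+t^2)\delta e^{t^2/25}$. By (16),

$$|\Psi(\mathrm it)|\le\eta e^{t^2/25},\qquad\text{where }\eta=4\delta/\sqrt\gamma.$$

*At $\xi=1$.* Let $0<r\le1$ and $\kappa=\kappa_0r$. By (14),

$$D(\kappa)\ge\frac{\theta N\kappa^2}{1+\theta N\kappa^2}X_K(\kappa)\ge\frac{\theta r^2}{401}P_K(\kappa),\qquad0<E(\kappa)\le\frac2rP_K(\kappa).$$

Hence

$$\Psi(1)\ge\frac14\int_0^1\frac{\theta r^3}{802}\,dr=\frac\theta{12832}.$$

If $\eta\le2$, Lemma 3 now gives

$$\eta^2\ge4\Bigl(\frac\theta{25664\,e}\Bigr)^3\ge10^{-14}\theta^3.$$

The last bound is trivial if $\eta>2$. Therefore $\delta^2=\gamma\eta^2/16\ge c_1\theta^3H/\sqrt N$, which proves (a).

(b) Let $k<m$ and suppose that the earlier iterations coincide. The point $\bar u^k$ solves the first subproblem without $\varphi$. Since $\varphi\ge0$ and $\varphi(\bar u^k)=0$, it also solves the subproblem with $\varphi$. By uniqueness, $u^k=\bar u^k$ and $g^k=0$. Induction proves the first claim and gives $f^k=0$ for $k<m$.

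Every subgradient of $\varphi$ has the form $MWv$ with $\|v\|\le1$. Thus $f^j=Mh_jWv^j$ with $\|v^j\|\le1$. By linearity of (7),

$$W(u^K-\bar u^K)=-M\sum_{j=m}^Kh_j\,W\operatorname{Re}G_j(\mathrm iS)\,Wv^j.$$

By (13), each diagonal matrix $W\operatorname{Re}G_j(\mathrm iS)W$ has norm at most one. This proves (b). ∎

We can now state the main result.

**Theorem 1.** *Let $c=c_1/8$. For every $K\ge1$, every $R,\Lambda>0$ and every schedule satisfying (3), there is an $(R,\Lambda)$-instance*

$$\min_{x_1,x_2\in\mathbb R^{16K+8}}\ I_U(x_1)+\max\{\langle v,x_1\rangle-\ell,0\}+I_V(x_2),\qquad s.t.\quad x_1-x_2=0,\tag{17}$$

*with subspaces $U,V$ and $\ell\ge0$, on which (2) satisfies*

$$F(x^K)-F(x^*)\ge\frac{cR\Lambda}{\sqrt K}.$$

**Proof.** Take $N=K$, $\theta=1$ and $m=\min\{j:T_j\le K\}$. Then Proposition 2 applies.

Let $\delta=\operatorname{dist}(W\bar u^K,\mathcal C)$. Let $a$ be the unit vector pointing from the nearest point of $\mathcal C$ to $W\bar u^K$. The function

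$$\psi(y)=\max\Bigl\{\langle a,y\rangle-\max_{y'\in\mathcal C}\langle a,y'\rangle,\ 0\Bigr\}$$

is convex and 1-Lipschitz, vanishes on $\mathcal C$, and satisfies $\psi(W\bar u^K)=\delta$.

Choose $M=\delta/(2H)$ and $\varphi(u)=M\psi(Wu)$. Since $0\in\mathcal C$, problem (5) has the form (17). By Proposition 2,

$$F(x^K)-F(x^*)=M\psi(Wu^K)\ge M(\delta-MH)=\frac{\delta^2}{4H}\ge\frac{c_1}{4\sqrt K}.$$

This is the claim for $R=2$ and $\Lambda=1$. Scaling gives the general case. ∎

The first corollary treats a zero starting point, and a single problem for all horizons.

**Corollary 1.** *(a) For every $K,R,\Lambda$ and every schedule, there is a polyhedral $(R,\Lambda)$-instance with $x_2^0=0$ and $\lambda^0=0$ such that*

$$|F(x^K)-F(x^*)|+\Lambda\|Ax^K-b\|\ge cR\Lambda/\sqrt K.$$

*(b) For every infinite schedule and every positive sequence $\epsilon_K\to0$, there is one $(1,1)$-instance in a Hilbert space such that $F(x^K)-F(x^*)\ge\epsilon_K/\sqrt K$ for infinitely many $K$.*

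**Proof.** (a) In Theorem 1, replace the two functions by

$$F_1(\cdot+x_2^0)+\langle\lambda^0,\cdot\rangle\qquad\text{and}\qquad F_2(\cdot+x_2^0)-\langle\lambda^0,\cdot\rangle.$$

Starting from zero, the primal iterates are shifted by $-x_2^0$ and the multipliers by $-\lambda^0$. The KKT point is shifted in the same way. The constraint error is unchanged, while the objective error changes by $\langle\lambda^0,x_1^K-x_2^K\rangle$.

(b) For $\chi\ge0$, say that (17) receives *weight* $\chi$ when $(v,\ell,x_2^0,\lambda^0)$ is replaced by $(\sqrt\chi v,\chi\ell,\sqrt\chi x_2^0,\sqrt\chi\lambda^0)$. Under any schedule, this multiplies the iterates by $\sqrt\chi$ and the objective by $\chi$.

Choose $K_1<K_2<\cdots$ with $\epsilon_{K_j}\le c2^{-j}$. Take the orthogonal sum of the corresponding $(1,1)$-instances, with weights $2^{-j}$. ADMM acts separately on the summands, and all their objective errors are nonnegative. At iteration $K_j$, the $j$-th summand gives the required bound. ∎

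The proof of Proposition 2 used the parameters only through (6). It therefore also applies to the linearized augmented Lagrangian method for $\min\{F(x):Ax=0\}$:

$$x^k=\operatorname{Prox}_{h_kF}\bigl(x^{k-1}-h_kA^T(\lambda^{k-1}+\rho_kAx^{k-1})\bigr),\qquad\lambda^k=\lambda^{k-1}+\sigma_kAx^k.\tag{18}$$

Taking $\rho_k=\sigma_{k-1}$, with $\sigma_0=0$, gives the Chambolle–Pock method [22] with extrapolation on the multiplier.

**Corollary 2.** *Let $h_k>0$, $\sigma_k\ge0$ and $0\le h_k\rho_k\le2$ be prescribed for $k\le K$. There are a matrix with $\|A\|\le1$ and a function $F(x)=\max\{\langle v,x\rangle-\ell,0\}$ for which $(0,0)$ is a KKT point and the following holds. From some starting point with $\|x^0\|=\|\lambda^0\|=1$, iteration (18) gives $F(x^K)-F(0)\ge2c/\sqrt K$.*

**Proof.** For $A=S$ and $F=\varphi$, iteration (18) is (7) with $d_k=h_k\rho_k$ and $f^k=h_kg^k$. The proofs of Proposition 2 and Theorem 1 apply unchanged. ∎

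## 4 Lower Bounds for Adaptive Parameters

An adaptive rule may produce a different schedule once $\varphi$ is added to the base problem. We handle this difficulty in two ways.

### 4.1 Continuous Rules

For $B>1$, let $\mathcal P_B$ be the set of triples satisfying (3), $1/B\le\rho\le B$ and $\tau\le B$.

A *hinge instance* is a problem of the form (17), with the single maximum replaced by $\sum_{j=1}^J\max\{\langle v_j,x_1\rangle-\ell_j,0\}$ and all $\ell_j\ge0$, together with a starting point. A *continuous rule* assigns a schedule in $\mathcal P_B^K$ to each hinge instance. For fixed $U,V,J$, this schedule must be continuous in the $v_j$, the $\ell_j$ and the starting point.

Such a rule may inspect the whole problem in advance. The class also contains every rule with values in $\mathcal P_B$ that depends continuously on past parameters, iterates and objective values. Indeed, the subproblems are strongly convex on fixed subspaces, so their solutions are continuous in the data and the parameters.

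**Theorem 2.** *For every $K,R,\Lambda,B$ and every continuous rule, some hinge $(R,\Lambda)$-instance satisfies*

$$F(x^K)-F(x^*)\ge\frac{cR\Lambda}{2\sqrt K}.$$

**Proof.** Theorem 1 gives an instance for each schedule in the compact set $\mathcal P_B^K$. By continuity, the error on that instance exceeds $cR\Lambda/(2\sqrt K)$ throughout a neighborhood of the schedule. Choose finitely many such neighborhoods covering $\mathcal P_B^K$, and a continuous partition of unity $\chi_1,\dots,\chi_J$ subordinate to them.

For $p\in\mathcal P_B^K$, let $\mathcal H(p)$ be the orthogonal sum of the $J$ selected instances with weights $\chi_j(p)$, in the sense of Corollary 1. It is a hinge $(R,\Lambda)$-instance. Its subspaces are fixed, and its other data are continuous in $p$.

Under schedule $p$, its error is a convex combination of the errors on the selected instances. Each one with positive weight has error at least $cR\Lambda/(2\sqrt K)$.

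Map $p$ to the schedule that the rule assigns to $\mathcal H(p)$. This is a continuous self-map of $\mathcal P_B^K$. That set is homeomorphic to a cube, since its constraint on $\alpha$ is $1\le\alpha\le1+1/\max\{1,\tau\}$. By Brouwer's theorem there is a fixed point $p$, and $\mathcal H(p)$ is the required instance. ∎

The constant depends neither on $B$ nor on the modulus of continuity of the rule. The dimension may depend on $B$ and may be large.

### 4.2 Rules Based on the History

A *history-based rule* chooses the $k$-th triple as an arbitrary deterministic function of $K,R,\Lambda$, the constraint, the starting point, and the earlier iterates and objective values. No continuity is required.

**Theorem 3.** *Let $B\ge1$, $K\ge4$ and $k_0=K-\lceil\sqrt K\rceil$. Suppose that a history-based rule always produces a schedule satisfying (3) and*

$$1/B\le\rho_k/\rho_{k_0}\le B,\qquad1/B\le\tau_k\le B\qquad(k_0\le k\le K).$$

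*Then some $(R,\Lambda)$-instance satisfies $F(x^K)-F(x^*)\ge c_BR\Lambda/\sqrt K$, where $c_B>0$ depends only on $B$.*

**Proof.** Put $m=k_0+1$, $n_0=\lceil\sqrt K\rceil$, $N=4B^3K$ and $\theta=1/(8B^6)$. Run the rule for $k_0$ iterations on the base problem. This determines $\mathcal C$ and $\bar\rho=\rho_{k_0}$.

For every permitted continuation,

$$\frac1{B\bar\rho}\le h_l\le\frac{2B}{\bar\rho}\quad(l\ge m),\qquad\frac{\bar\rho}{B^2}\le\sigma_i\le2B^2\bar\rho\quad(i\ge m-1).$$

Consequently,

$$T_m\le2B^3n_0(n_0-1)\le N,\qquad T_{m-1}\ge\frac{n_0(n_0+1)}{2B^3}\ge\theta N.$$

Moreover, $H$ lies between $H_-=n_0/(B\bar\rho)$ and $H_+=2Bn_0/\bar\rho$.

Define

$$\delta^2=\frac{c_1\theta^3H_-}{\sqrt N},\qquad M=\frac\delta{2H_+},\qquad\varphi(u)=M\operatorname{dist}(Wu,\mathcal C).$$

Run the rule on (5) with this $\varphi$. By the induction in Proposition 2(b), the first $k_0$ parameter triples, iterates and objective values are those of the base problem.

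The later parameters may differ. However, Proposition 2 applies to whichever schedule is produced, with the same set $\mathcal C$. Hence

$$F(x^K)-F(x^*)\ge M(\delta-MH_+)=\frac{c_1\theta^3}{8B^2\sqrt N}.$$

Scaling completes the proof. ∎

For fixed $\tau>0$, Theorem 3 covers residual balancing and spectral rules whenever the penalty is clipped to a fixed interval, or is frozen by iteration $k_0$. It also covers rules whose relative penalty changes are bounded by a fixed summable sequence, as in [12].

### 4.3 Scope of the Lower Bounds

The constant $c$ is absolute but very small, and we have not optimized it.

The bounds concern the iterate with a prescribed index, not the best iterate. They do not cover randomized rules, or discontinuous rules with unrestricted variation near the end. Under-relaxation, matrix penalties and a second multiplier update are also outside our model.

Both functions in (5) contain an indicator, so we make no claim for ADMM under additional Lipschitz or smoothness assumptions.

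## 5 An Increasing Penalty Gives an $O(1/K)$ Constraint Error

We now prove the positive result used in Section 2. The proof extends the residual monotonicity of He and Yuan [5] to a varying penalty and combines it with the change of the Lagrangian.

**Theorem 4.** *Let $\tau_k=\alpha_k=1$ and $\rho_k=\beta k(k+1)$ with $\beta>0$. On every problem (1) with a KKT point and solvable subproblems,*

$$\|Ax^k-b\|\le\frac{8R_0}{k+1}\quad(k\ge1),\qquad\text{where}\quad R_0=\|A_2(x_2^0-x_2^*)\|+\frac{\|\lambda^0-\lambda^*\|}{2\beta}.$$

**Proof.** In this section, let

$$p^k=A_1(x_1^k-x_1^*),\qquad z^k=A_2(x_2^*-x_2^k),\qquad\bar\lambda^k=\lambda^k-\lambda^*.$$

Put $r^k=p^k-z^k=Ax^k-b$ and $\Delta^k=z^k-z^{k-1}$. By the KKT conditions, the two gaps

$$\Gamma_1^k=F_1(x_1^k)-F_1(x_1^*)+\langle\lambda^*,p^k\rangle,\qquad\Gamma_2^k=F_2(x_2^k)-F_2(x_2^*)-\langle\lambda^*,z^k\rangle$$

are nonnegative. Optimality of the subproblems gives, for $j,k\ge1$,

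$$\Gamma_1^j\ge\Gamma_1^k-\langle\bar\lambda^k+\rho_k\Delta^k,p^j-p^k\rangle,\qquad\Gamma_2^j\ge\Gamma_2^k+\langle\bar\lambda^k,z^j-z^k\rangle.\tag{19}$$

These inequalities remain valid with the $j$-th iterate replaced by $x^*$. For $L_k=\Gamma_1^k+\Gamma_2^k+\langle\bar\lambda^k,r^k\rangle$, this yields

$$L_k\le-\rho_k\langle\Delta^k,z^k+r^k\rangle.\tag{20}$$

Fix $k\ge1$, and put $q=\rho_k/\rho_{k+1}$ and $v=p^{k+1}-p^k-q\Delta^k$. Add each inequality in (19) for the index pairs $(k,k+1)$ and $(k+1,k)$. We obtain

$$\langle r^{k+1},\Delta^{k+1}\rangle\ge0,\qquad\langle r^{k+1}+\Delta^{k+1}-q\Delta^k,\ r^{k+1}+\Delta^{k+1}-r^k\rangle\le0.$$

The identity $2\langle y-a,y-a'\rangle=\|y\|^2+\|y-a-a'\|^2-\|a\|^2-\|a'\|^2$ then gives

$$\|r^{k+1}\|^2+\|\Delta^{k+1}\|^2+\|v\|^2\le\|r^k\|^2+q^2\|\Delta^k\|^2.\tag{21}$$

Adding the two inequalities in (19) with $j=k+1$ gives

$$L_k-L_{k+1}\le\rho_{k+1}\bigl(q^2\|\Delta^k\|^2+q\langle\Delta^k,v\rangle-\|r^{k+1}\|^2\bigr).\tag{22}$$

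By (20) and $\langle r^{k+1},\Delta^{k+1}\rangle\ge0$,

$$2L_{k+1}/\rho_{k+1}\le\|z^k\|^2-\|z^{k+1}\|^2-\|\Delta^{k+1}\|^2.\tag{23}$$

Define

$$\mathcal E_k=(k+1)(k+2)\|r^k\|^2+k(k+1)\|\Delta^k\|^2+\|z^k\|^2-\frac{2L_k}{\beta(k+1)}.$$

Multiply (21) by $w=(k+1)(k+2)$ and (22) by $2/(\beta(k+1))$, and add (23). Use

$$2(k+2)q\langle\Delta^k,v\rangle-w\|v\|^2\le(k+2)^2q^2\|\Delta^k\|^2/w.$$

Since $q=k/(k+2)$, the total coefficient of $\|\Delta^k\|^2$ on the right is

$$\frac{q^2(w+k+2)^2}w=\frac{k^2(k+2)}{k+1}\le k(k+1).$$

We conclude that $\mathcal E_{k+1}\le\mathcal E_k$. On the other hand, (20) gives

$$\mathcal E_k\ge(k^2+2k+2)\|r^k\|^2+k\|r^k+\Delta^k\|^2+\|z^k+k\Delta^k\|^2\ge(k+1)^2\|r^k\|^2.$$

It remains to bound $\mathcal E_1$. Let $a=\bar\lambda^0/(2\beta)$, so that $R_0=\|z^0\|+\|a\|$. Comparing the first iterate with $x^*$ in (19) gives

$$\langle a+p^1-z^0,p^1\rangle\le0,\qquad\langle a+p^1-z^1,z^1\rangle\ge0.$$

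Hence $\|p^1\|\le R_0$, $\|z^1\|\le2R_0$ and $\|r^1\|,\|\Delta^1\|\le3R_0$. Since $L_1\ge2\beta\langle a+r^1,r^1\rangle$,

$$\mathcal E_1\le4\|r^1\|^2+2\|\Delta^1\|^2+\|z^1\|^2+2\|a\|\|r^1\|\le64R_0^2.\qquad∎$$

Inequalities (19)–(23) hold for any penalties when $\tau_k=\alpha_k=1$, and they recover the known upper bound in (4) [5, 6]. Take $\rho_k=\rho=\Lambda/R$. By (21), $\|r^k\|^2+\|\Delta^k\|^2$ is nonincreasing.

By (23) and $L_k\ge\langle\bar\lambda^k,r^k\rangle$, for $k\ge2$ this quantity is at most the decrease of $\|z^k\|^2+\|\bar\lambda^k\|^2/\rho^2$ in step $k$. Together with the first-step estimates above, this gives $\|r^K\|+\|\Delta^K\|=O(R/\sqrt K)$, $\|z^K\|=O(R)$ and $\|\bar\lambda^K\|=O(\Lambda)$.

Finally, $F(x^K)-F(x^*)=\Gamma_1^K+\Gamma_2^K-\langle\lambda^*,r^K\rangle$. So (20) yields $|F(x^K)-F(x^*)|=O(R\Lambda/\sqrt K)$.

## 6 Conclusions

For general convex problems, no prescribed schedule satisfying (3) improves the $\Theta(1/\sqrt K)$ worst-case nonergodic objective rate of ADMM. The same holds for the two classes of adaptive rules in Section 4. A growing penalty does reduce the constraint error at the rate $O(1/K)$.

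These results separate the two guarantees of Li and Lin's accelerated ADMM. The traditional iteration can match its constraint rate, but no such schedule can match its objective rate. We have not determined the best rates for randomized rules or for unrestricted discontinuous ones.

## References

[1] H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366, 2016.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.

[3] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 1992.

[4] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.

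[5] B. He and X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 2015.

[6] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[7] Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao. An accelerated linearized alternating direction method of multipliers. *SIAM J. Imaging Sci.*, 2015.

[8] Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. *SIAM J. Optim.*, 2020.

[9] S. Sabach and M. Teboulle. Faster Lagrangian-based methods in convex optimization. *SIAM J. Optim.*, 2022.

[10] D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 2021.

[11] Z. Lin, M. Chen, and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.

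[12] B. He, H. Yang, and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 2000.

[13] Z. Xu, M. Figueiredo, and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. *AISTATS*, 2017.

[14] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[15] J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2024.

[16] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.

[17] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[18] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

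[19] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 2014.

[20] O. Brune. Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J. Math. and Phys.*, 1931.

[21] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[22] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
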